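\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PN}{\mathcal{N}}
\newcommand{\names}{\mathcal{P}}
\newcommand{\rels}{\mathcal{R}}
\newcommand{\Xv}{\mathcal{X}}
\newcommand{\Uv}{\mathcal{U}}
\newcommand{\Par}{\mathit{ParTrap}}
\newcommand{\Col}{\mathit{Col}}
\newcommand{\Fold}{\mathit{Fold}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\DeclareMathOperator{\drop}{drop}

\title{Short Proofs of Trap Parametrization\\
for Rings, Crowds, and Inspection Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Traps give inductive invariants of a Petri net without any exploration of its
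state space. Esparza, Raskin and Welzel showed how to turn a suitable trap of
one instance of a parameterized net into a family of traps of infinitely many
instances, provided that the net is a fully symmetric ring, a barrier crowd, or
an inspection program. We give short, self-contained proofs of their four
parametrization theorems, with misprints in the defining formulas corrected.
The main simplification concerns inspection programs: we fold the large
instance onto the small one by merging adjacent agents, and obtain the new trap
as a preimage of the old one. This also weakens the hypothesis. Instead of
three consecutive indistinguishable agents, it suffices that the duplicated
agent has no pointer place in the trap, and that some other agent has the same
local places in it.
\end{abstract}

\noindent\textbf{Keywords:} parameterized systems, Petri nets, traps, net
morphisms, WS1S

\section{Introduction}

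A trap of a Petri net is a set of places that cannot lose its last token. The
trap condition refers only to the arcs of the net, which makes traps an
inexpensive source of invariants. Bozga \emph{et al.}\ \cite{BIS,BEISW} brought
this technique to parameterized nets, which have an instance $\PN(n)$ for each
number $n$ of agents. They express in the logic WS1S that the traps of all
instances, taken together, rule out every unsafe marking.

Esparza, Raskin and Welzel \cite{ERW} developed this check into a procedure
that outputs readable proofs. Their refinement loop finds a trap $Q$ of a
single instance and \emph{parametrizes} it, that is, replaces it by a formula
describing similar sets in other instances. All these sets must again be traps.
That they are is the main mathematical result of \cite{ERW}, and it consists of
four theorems. Call the set of place names that $Q$ contains at an agent the
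\emph{column} of that agent. Each of the following operations takes traps to
traps.
\begin{enumerate}
\item In a fully symmetric ring, if the last column is empty: appending further
empty columns and rotating the result \cite[Section~6.1]{ERW}.
\item In a fully symmetric ring, if no column is empty: repeating the period of
the sequence of columns any positive number of times \cite[Section~6.2]{ERW}.
\item In a barrier crowd, or in any order invariant and homogeneous net:
permuting the columns, and adding copies of a column that occurs at least
twice, or of the empty column if it occurs at all \cite[Section~7.1]{ERW}.
\item In an inspection program, where agents also own pointers to other agents:
duplicating the middle one of three consecutive agents that have equal columns,
are pointed to by $Q$ in the same way, and own no pointer place of $Q$
\cite[Section~8.3]{ERW}.
\end{enumerate}

We prove all four theorems directly from the definitions. The fourth has the
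longest original proof. It adds one agent at a time, assumes that some
transition violates the trap condition, deletes an agent chosen according to
that transition, and follows the renumbering of columns and pointers. We use
one fixed map instead, which sends all copies of the duplicated agent to the
original. The new set is the preimage of $Q$ under this map, and so it suffices
to look at the image of each kind of transition. No induction or choice of an
agent to delete is needed, and the argument proves more
(Lemma~\ref{lem:inspection}). For rings, one observation on adjacent columns
replaces two lemmas and two separate proofs. For crowds, one application of the
pigeonhole principle replaces the original case analysis.

The theorems of \cite{ERW} have the form ``every model of the following formula
is a trap'', and the printed formulas contain misprints. We prove the theorems
for the families that \cite{ERW} identifies as the models, and we supply
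formulas that define exactly these families. Appendix~\ref{app:formulas} lists
the corrections.

\paragraph{Related work.}
Closest to this paper are \cite{ERW} and its companion \cite{ERW21}. The latter
proves a version of the fourth theorem in a model based on configurations, also
by deleting an agent and also assuming three equal letters. Before the deletion
it moves pointers from the deleted agent to a neighbour, a step that
anticipates part of our merging map.

Transporting traps along maps between nets is a classical idea. Merceron
\cite{Mer} and Desel and Merceron \cite{DM} studied it for vicinity respecting
morphisms, and Lemma~\ref{lem:preimage} is an elementary fact of this kind. Our
contribution is to apply it to instances of an inspection program of different
sizes.

Our arguments for rings and crowds streamline existing ideas. The proof of the
second theorem in \cite{ERW} already compares adjacent columns, and the proof
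of the third already deletes an agent. Welzel-Mohr's thesis \cite{WM} studies
inductive statements of regular transition systems. As we recall it, it treats
rings by pairs of adjacent letters and crowds by counting letters, and we claim
no priority for either point of view.

\section{Preliminaries}

\paragraph{Nets and traps.}
A \emph{net} consists of a finite set of \emph{places} and a set of
\emph{transitions}. A transition is a pair of sets of places, written $A\to B$,
with \emph{preset} $A$ and \emph{postset} $B$. Two sets \emph{meet} if they are
not disjoint. A pair $A\to B$, whether or not it is a transition,
\emph{respects} a set $Q$ if
\[
  A\cap Q\neq\emptyset \quad\Longrightarrow\quad B\cap Q\neq\emptyset .
\]
A set of places is a \emph{trap} if every transition respects it. A map $g$ on
places sends the pair $t=(A\to B)$ to the pair $g(t)=(g(A)\to g(B))$.

\begin{lemma}\label{lem:preimage}
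A pair $t$ respects $g^{-1}(Q)$ iff $g(t)$ respects $Q$.
\end{lemma}
\begin{proof}
A set $A$ meets $g^{-1}(Q)$ iff $g(A)$ meets $Q$. Apply this to both sides
of $t$.
\end{proof}

\paragraph{Parameterized nets.}
Let $[n]=\{0,\dots,n-1\}$, and let $\oplus_n$ be addition modulo $n$. Fix a
finite set $\names$ of \emph{place names}. A \emph{parameterized net} $\PN$ has
an \emph{instance} $\PN(n)$ for every $n\ge1$, with \emph{agents} $x\in[n]$ and
places $p(x)$ for $p\in\names$. Section~\ref{sec:inspection} adds pointer
places. In \cite{ERW} the transitions must be definable by a formula, an
assumption we do not need.

For $S\subseteq\names$ we write $S(x)=\{p(x)\mid p\in S\}$. The \emph{column}
of a set $Q$ at $x$ is $Q[x]=\{p\in\names\mid p(x)\in Q\}$. In the absence of
pointer places we identify $Q$ with the word $Q[0]\cdots Q[n-1]$. An
\emph{indexed trap} is a pair $\tuple{n,Q}$ where $Q$ is a trap of $\PN(n)$.

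\paragraph{Formulas.}
Formulas serve only to describe families of sets. They have a free variable
$\bm n$ for the size of the instance and, for each $p\in\names$, a free
variable $\Xv_p$ ranging over subsets of $[\bm n]$. We read a model as a pair
$\tuple{n',Q'}$, where $n'$ is the value of $\bm n$, and $p(x)\in Q'$ iff
$x\in\Xv_p$. The formula
\[
  \Col_S(\bm x) := \bigwedge_{p\in S}\bm x\in\Xv_p\ \wedge
                   \bigwedge_{p\notin S}\bm x\notin\Xv_p
\]
says that the column at $\bm x$ is $S$. The formulas of
Sections~\ref{sec:rings} and~\ref{sec:crowds} belong to WS1S, up to the usual
abbreviations for adding a constant and for counting up to a constant.

\section{Parametrizing traps of rings}\label{sec:rings}

In a ring, a transition sees two neighbouring agents and nothing else. The trap
condition is therefore a condition on pairs of adjacent columns.

\begin{definition}
A parameterized net is a \emph{fully symmetric ring} if there is a finite set
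of \emph{patterns} $\tuple{A_L,A_R,B_L,B_R}$ of subsets of $\names$ such that
the transitions of each $\PN(n)$ are the pairs
\[
  A_L(x)\cup A_R(x\oplus_n1)\ \to\ B_L(x)\cup B_R(x\oplus_n1)
\]
for all patterns and all $x\in[n]$. The \emph{links} of a set $Q$ of places of
$\PN(n)$ are the pairs $(Q[x],Q[x\oplus_n1])$ for $x\in[n]$.
\end{definition}

\begin{lemma}\label{lem:links}
Let $\tuple{n,Q}$ be an indexed trap of a fully symmetric ring, and let $Q'$ be
a set of places of any instance. If every link of $Q'$ is a link of $Q$ or
equals $(\emptyset,\emptyset)$, then $Q'$ is a trap.
\end{lemma}
\begin{proof}
Place a pattern at a position where a set has the link $(S,S')$. The preset
meets the set iff $A_L$ meets $S$ or $A_R$ meets $S'$, and the postset meets it
iff $B_L$ meets $S$ or $B_R$ meets $S'$. So whether the transition respects the
set depends only on the pattern and the link. It does for the links of $Q$,
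because $Q$ is a trap, and it does vacuously for $(\emptyset,\emptyset)$.
\end{proof}

\begin{theorem}\label{thm:rings}
Let $\tuple{n,Q}$ be an indexed trap of a fully symmetric ring.
\begin{enumerate}
\item[(a)] If $Q[n-1]=\emptyset$, then every rotation of the word
$Q\,\emptyset^m$, $m\ge0$, is a trap of $\PN(n+m)$. These are the models of
\[
  \Par := n\le\bm n\ \wedge\ \exists\bm y<\bm n\colon
  \bigwedge_{p\in\names}\forall\bm x<\bm n\colon
  \Bigl(\bm x\in\Xv_p\leftrightarrow
  \bigvee_{p(a)\in Q}\bm x=\bm y\oplus_{\bm n}a\Bigr).
\]
\item[(b)] If $Q=u^k$ for a word $u$ of length $d$, then $u^\ell$ is a trap of
$\PN(\ell d)$ for every $\ell\ge1$, and it has no empty column if $Q$ has none.
These are the models of
\begin{align*}
  \Par := 0<\bm n\ \wedge\ \exists\bm Z\colon\ &\bm n\in\bm Z\ \wedge\
  \forall\bm x\colon\bigl(\bm x\in\bm Z\leftrightarrow \bm x\le\bm n\wedge
     (\bm x=0\vee\exists\bm z\in\bm Z\colon\bm x=\bm z+d)\bigr)\\
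  &\wedge\ \forall\bm x\in\bm Z\colon\Bigl(\bm x<\bm n\rightarrow
     \bigwedge_{j<d}\Col_{Q[j]}(\bm x+j)\Bigr).
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
Inserting empty columns next to an empty column adds at most the link
$(\emptyset,\emptyset)$, and rotation does not change the set of links. All
positive powers of $u$ have the same columns and the same links. So
Lemma~\ref{lem:links} gives both parts. The first formula puts $Q$ at the $n$
cyclically consecutive positions starting at $\bm y$ and leaves the others
empty. The second forces $\bm Z=\{0,d,\dots,\ell d\}$ with $\bm n=\ell d>0$,
and starts a copy of $u$ at every element of $\bm Z$ except the last.
\end{proof}

\begin{remark}
Parts (a) and (b) are the theorems of \cite{ERW} on \emph{local} traps (some
column is empty) and \emph{global} traps (no column is empty). By
Lemma~\ref{lem:links}, every local trap can be rotated so that (a) applies.
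\end{remark}

\section{Parametrizing traps of barrier crowds}\label{sec:crowds}

A step of a crowd may involve every agent. However, only two agents must be
kept when we shrink it: its initiator, and one agent at which it takes a token
from the set under consideration.

\begin{definition}
A \emph{move} is a pair $\tuple{A,B}$ of subsets of $\names$. A parameterized
net is a \emph{barrier crowd} if there is a finite set of patterns
$\tuple{\mathcal I,\mathbb A}$, where $\mathcal I$ is a move and $\mathbb A$ is
a set of moves, such that the transitions of each $\PN(n)$ are the pairs
\[
  \bigcup_{x\in[n]}A_x(x)\ \to\ \bigcup_{x\in[n]}B_x(x)
\]
where, for some pattern and some \emph{initiator} $i\in[n]$, we have
$\tuple{A_i,B_i}=\mathcal I$ and $\tuple{A_x,B_x}\in\mathbb A$ for all $x\ne i$.
\end{definition}

Let $\drop_k(A)$ be the word $A$ with its column at $k$ deleted. A
parameterized net is \emph{order invariant} if permuting the agents maps
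transitions to transitions. It is \emph{homogeneous} if for every transition
$A\to B$ of every $\PN(n)$ there is an agent $i$ such that
$\drop_k(A)\to\drop_k(B)$ is a transition of $\PN(n-1)$ for all agents
$k\neq i$. Barrier crowds have both properties: permuting the agents, or
deleting one other than the initiator, leaves a transition of the same pattern.

Let $c_Q(S)$ be the number of agents whose column in $Q$ is $S$. Call $S$
\emph{repeatable} if $c_Q(S)\ge2$, or if $S=\emptyset$ and $c_Q(S)\ge1$. A set
$Q'$ of places of some instance \emph{extends} $Q$ if $c_{Q'}(S)\ge c_Q(S)$ for
all $S$, with equality unless $S$ is repeatable. These sets form the extended
trap family of \cite{ERW}. They are the models of
\[
  \Par :=
  \bigwedge_{S\text{ repeatable}}\exists^{\ge c_Q(S)}\bm x<\bm n\colon\Col_S(\bm x)
  \ \ \wedge
  \bigwedge_{S\text{ not repeatable}}\exists^{=c_Q(S)}\bm x<\bm n\colon\Col_S(\bm x).
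\]

\begin{theorem}\label{thm:crowds}
Let $\PN$ be order invariant and homogeneous, for example a barrier crowd, and
let $\tuple{n,Q}$ be an indexed trap. Every set $Q'$ of places of an instance
$\PN(n')$ that extends $Q$ is a trap.
\end{theorem}
\begin{proof}
We use induction on $n'\ge n$. If $n'=n$, then $Q'$ is the preimage of $Q$
under a permutation of the agents, and Lemma~\ref{lem:preimage} applies by
order invariance. If $n'>n$, pick $S$ with $c_{Q'}(S)>c_Q(S)$; it is
repeatable.

Let $A\to B$ be a transition such that $A$ meets $Q'$, say at agent $v$, and
let $i$ be the agent given by homogeneity. Some agent $k\notin\{i,v\}$ has
$Q'[k]=S$. Indeed, if $S\ne\emptyset$ then at least three agents have column
$S$, and if $S=\emptyset$ then at least two do and $v$ is not among them. The
set $\drop_k(Q')$ still extends $Q$, so it is a trap by induction. As $k\ne i$,
the pair $\drop_k(A)\to\drop_k(B)$ is a transition, and as $k\ne v$, its preset
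meets this trap. Hence so does its postset, and therefore $B$ meets $Q'$.
\end{proof}

\section{Parametrizing traps of inspection programs}\label{sec:inspection}

In an inspection program an agent can run through the agents in order and test
them, one per step. A pointer records how far it has come. So we fix a finite
set $\rels$ of pointer names and give $\PN(n)$ additional \emph{pointer places}
$r(x,y)$, for $r\in\rels$, $x\in[n]$ and $y\in[n]\cup\{\bot\}$.

\begin{definition}\label{def:inspection}
An \emph{inspection program} is given by \emph{local patterns}
$\tuple{o,A,B,o'}$ and \emph{loop patterns} $\tuple{o,q,r,P,F,s,f}$, where
$o,o',q,s,f\in\names$, $r\in\rels$ and $A,B,P,F\subseteq\names$. For
$x,y\in[n]$ the patterns generate the following transitions of $\PN(n)$:
\[
\begin{array}{lrcl}
\text{local:} & \{o(x)\}\cup A(x) &\to& \{o'(x)\}\cup B(x)\\[2pt]
\text{start:} & \{o(x),r(x,\bot)\} &\to& \{q(x),r(x,0)\}\\[2pt]
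\text{skip:}  & \{q(x),r(x,x)\} &\to& \Next(x,x)\\[2pt]
\text{pass:}  & \{q(x),r(x,y)\}\cup P(y) &\to& \Next(x,y)\cup P(y)\\[2pt]
\text{fail:}  & \{q(x),r(x,y)\}\cup F(y) &\to& \{f(x),r(x,\bot)\}\cup F(y)
\end{array}
\]
Here $\Next(x,y)=\{q(x),r(x,y+1)\}$ if $y<n-1$, and
$\Next(x,n-1)=\{s(x),r(x,\bot)\}$. The pairs of the last two rows with $y=x$
are called \emph{self-inspections}. Either all of them are transitions, in all
instances, or none is.
\end{definition}

We allow both conventions because the formal list of transitions in \cite{ERW}
includes self-inspections, while its running example excludes them. The further
syntactic restrictions that \cite{ERW} puts on patterns play no role here.

An agent $x$ is \emph{looping} in a set $Q$ if $Q$ contains a place $r(x,y)$,
possibly with $y=\bot$. A \emph{twin} of an agent $a$ is an agent $b\ne a$ with
$Q[b]=Q[a]$. Note that columns contain no pointer places.

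\paragraph{Foldings.}
A \emph{folding} is a nondecreasing surjection $\varphi\colon[n']\to[n]$. It
\emph{duplicates} the agents of $[n]$ that have more than one preimage. We put
$\varphi(\bot)=\bot$ and let $\varphi$ act on places by
\[
  p(x)\mapsto p(\varphi(x)),\qquad r(x,y)\mapsto r(\varphi(x),\varphi(y)).
\]
Intuitively, a pointer that advances through the large instance is seen in the
small one as a pointer that advances or stands still.

\begin{lemma}\label{lem:inspection}
Let $\tuple{n,Q}$ be an indexed trap of an inspection program, and let
$\varphi\colon[n']\to[n]$ be a folding. If every duplicated agent is
non-looping and has a twin, then $\varphi^{-1}(Q)$ is a trap of $\PN(n')$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:preimage} it suffices to show that $\varphi(t)$ respects $Q$
for every transition $t$ of $\PN(n')$. Since $\varphi$ is nondecreasing and
onto,
\[
  \varphi(0)=0,\qquad \varphi(n'-1)=n-1,\qquad
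  \varphi(y+1)\in\{\varphi(y),\varphi(y)+1\}.
\]
If $t$ advances a pointer from $y$ to $y+1$ and $\varphi(y+1)=\varphi(y)$, then
the two sides of $\varphi(t)$ are equal, and we are done. In every other case,
the display shows that $\varphi(t)$ is given by the same pattern and row of
Definition~\ref{def:inspection} as $t$, with $\varphi(x),\varphi(y)$ in place
of $x,y$. So $\varphi(t)$ is a transition of $\PN(n)$, and respects $Q$, except
possibly when $t$ is a pass or a fail with $x\ne y$ and
$\varphi(x)=\varphi(y)$. Then $\varphi(t)$ is a self-inspection of the
duplicated agent $a=\varphi(x)$.
\begin{itemize}
\item If it is a pass, it is the skip transition of $a$ with $P(a)$ added to
both sides. Adding the same set to both sides of a pair that respects $Q$ gives
a pair that respects $Q$.
\item If it is a fail, compare it with the fail transition in which $a$
inspects a twin $b$. The two differ only in having $r(a,a)$ and $F(a)$ in place
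of $r(a,b)$ and $F(b)$. Neither pointer place is in $Q$, and $F(a)$ meets $Q$
iff $F(b)$ does. So $\varphi(t)$ respects $Q$ because that transition does.
\qedhere
\end{itemize}
\end{proof}

We now duplicate a single agent $i$. For $m\ge0$, let
$\varphi_m\colon[n+m]\to[n]$ be the folding that sends $i,\dots,i+m$ to $i$.
For $\bm n=n+m$, the condition $\varphi_m(\bm x)=a$ is expressed by
\[
  \Fold_a(\bm x):=
  \begin{cases}
    \bm x=a & \text{if } a<i \text{ or } a=\bot,\\
    i\le\bm x\ \wedge\ \bm x+(n-i)\le\bm n & \text{if } a=i,\\
    \bm x+(n-a)=\bm n & \text{if } a>i,
  \end{cases}
\]
where arithmetic comparisons are false at $\bot$. As in \cite{ERW}, a binary
relation variable $\Uv_r$ encodes the places $r(x,y)$ of a set.

\begin{theorem}\label{thm:inspection}
Let $\tuple{n,Q}$ be an indexed trap of an inspection program, and let $i$ be a
non-looping agent that has a twin. Then every model of the following formula is
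an indexed trap:
\begin{align*}
  \Par := n\le\bm n\ &\wedge \bigwedge_{p\in\names}\forall\bm x\colon
  \Bigl(\bm x\in\Xv_p\leftrightarrow\bigvee_{p(a)\in Q}\Fold_a(\bm x)\Bigr)\\
  &\wedge \bigwedge_{r\in\rels}\forall\bm x,\bm y\colon
  \Bigl(\tuple{\bm x,\bm y}\in\Uv_r\leftrightarrow
  \bigvee_{r(a,c)\in Q}\Fold_a(\bm x)\wedge\Fold_c(\bm y)\Bigr).
\end{align*}
\end{theorem}
\begin{proof}
The models are the pairs $\tuple{n+m,\varphi_m^{-1}(Q)}$ for $m\ge0$, and
$\varphi_m$ duplicates no agent other than $i$. Apply
Lemma~\ref{lem:inspection}.
\end{proof}

This contains the theorem of \cite[Section~8.3]{ERW}. There, agent $j$ is
assigned the letter $C_j=(Q[j],\{r(x)\mid r(x,j)\in Q\})$, and the hypothesis
is that $C_{i-1}=C_i=C_{i+1}$ and that none of $i-1,i,i+1$ is looping. In
particular, $i$ is non-looping and $i+1$ is its twin. The conclusion concerns
the set $T_{i,m}$ obtained by inserting $m$ further copies of $C_i$ and adding
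$m$ to every looping index above $i$. This set is $\varphi_m^{-1}(Q)$, whose
letter at $y$ is $C_{\varphi_m(y)}$ with each looping index replaced by its
unique preimage.

\begin{example}
The running example of \cite[Section~8.3]{ERW} is a trap of Dijkstra's
algorithm with seven agents. Agents $3$ and $5$ have a common nonempty column,
all other columns are empty, and the pointer places are $r(3,y)$ for $y\le5$
and $r(5,y)$ for $y\le3$. The original theorem applies only to $i=1$.
Lemma~\ref{lem:inspection} allows us to duplicate agents $0,1,2,4,6$
simultaneously. This gives the corresponding trap of $\PN(n')$ for any two
looping agents $x,x'$ with $3\le x$ and $x+2\le x'\le n'-2$.
\end{example}

\begin{remark}
If self-inspections are transitions, then the exceptional case in the proof of
Lemma~\ref{lem:inspection} is covered as well, and the lemma holds for every
folding. If they are not, neither hypothesis can be omitted. Take the program
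with the single pattern $\tuple{o,q,r,\{p\},\{\bar p\},s,f}$, all names being
distinct. Both $\{q(0),s(0),\bar p(1)\}$ and $\{s(0),s(1),r(1,1)\}$ are traps
of $\PN(2)$. Duplicate agent $0$ in the first, where it has no twin, or agent
$1$ in the second, where it is looping. In both cases, the fail transition in
which one copy inspects the other does not respect the resulting set.
\end{remark}

\section{Conclusion}

Theorems~\ref{thm:rings}, \ref{thm:crowds} and~\ref{thm:inspection} give the
four parametrization theorems of \cite{ERW}. In each case the trap condition
for a transition of the large instance is read off from a smaller instance: by
finding the same link, by deleting a spare agent, or by folding. The arguments
are unchanged if the implication in the definition of ``respects'' is reversed,
with preset and postset exchanging roles, and so the same statements hold for
siphons.

\paragraph{Future work.}
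A folding preserves whether a set meets $Q$, but not the size of the
intersection. Lemma~\ref{lem:inspection} therefore says nothing about the
1-balanced sets that \cite{ERW} also uses as invariants. It would be
interesting to treat these, and programs with nested loops, by a similar map.

\begin{thebibliography}{9}

\bibitem{ERW}
J.~Esparza, M.~Raskin, C.~Welzel.
Computing parameterized invariants of parameterized Petri nets.
\emph{Fundamenta Informaticae} 187(2--4):197--243, 2022. arXiv:2103.10280.

\bibitem{BIS}
M.~Bozga, R.~Iosif, J.~Sifakis.
Structural invariants for parametric verification of systems with almost linear
architectures. arXiv:1902.02696, 2019.

\bibitem{BEISW}
M.~Bozga, J.~Esparza, R.~Iosif, J.~Sifakis, C.~Welzel.
Structural invariants for the verification of systems with parameterized
architectures. In \emph{TACAS}, 2020. arXiv:2002.07672.

\bibitem{ERW21}
J.~Esparza, M.~Raskin, C.~Welzel.
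Abduction of trap invariants in parameterized systems.
In \emph{GandALF}, 2021. arXiv:2108.09101.

\bibitem{Mer}
A.~Merceron.
Morphisms to preserve structural properties of Petri nets.
In R.~Baeza-Yates (ed.), \emph{Computer Science II: Research and Applications}.
Plenum Press, 1994.

\bibitem{DM}
J.~Desel, A.~Merceron.
Vicinity respecting homomorphisms for abstracting system requirements.
In \emph{Transactions on Petri Nets and Other Models of Concurrency IV}.
Springer, 2010.

\bibitem{WM}
C.~Welzel-Mohr.
\emph{Inductive Statements for Regular Transition Systems}.
Doctoral thesis, Technical University of Munich, 2024.

\end{thebibliography}

\appendix
\section{Comparing the formulas with the printed ones}\label{app:formulas}

Nothing in this appendix is used in the proofs. It records where the formulas
printed in \cite{ERW} differ from the families they are stated to define.

\paragraph{Local traps of rings.}
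Let $i_0<i_1<\cdots$ be the agents with nonempty columns. The printed formula
puts column $Q[i_j]$ at offset $i_j-i_{j-1}$ from the existentially chosen
position. The accompanying proof adds up these differences, which gives the
intended offset $i_j-i_0$ and the family of Theorem~\ref{thm:rings}(a). The
correction is necessary. In the ring with transitions
$\{p(x)\}\to\{q(x\oplus_n1)\}$, the set $\{s(0),p(1),q(2)\}$ is a trap of
$\PN(4)$, but the printed formula has the model $\{s(0),p(1),q(1)\}$, which is
not a trap.

\paragraph{Global traps of rings.}
The printed description of the auxiliary set requires $0$ both to belong and
not to belong to it. The accompanying proof takes this set to be the multiples
of the period up to $\bm n$, which gives the family of
Theorem~\ref{thm:rings}(b).

\paragraph{Barrier crowds.}
The printed formula chooses $c_Q(S)$ distinct agents for each column $S$, but
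does not require them to be smaller than $\bm n$. With this bound, its models
are the extended trap family, as stated in \cite{ERW}. The printed theorem also
assumes that the trap is local, which Theorem~\ref{thm:crowds} does not need.

\paragraph{Inspection programs.}
The printed formula assigns one position both to the repeated block and to the
letter following it. It also leaves unconstrained the pointer places of
non-looping agents and the places $r(x,\bot)$. The accompanying proof
identifies the models with the sets $T_{i,m}$, and these are the models in
Theorem~\ref{thm:inspection}. The letters $C_j$ do not display the places
$r(x,\bot)$ of $Q$. We keep these places and renumber $x$ as in every other
pointer place, so that $T_{i,0}=Q$.

\end{document}
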